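\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Elementary Calibration Proofs for\\ Fitted SDE Implementations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
A fitted stochastic differential equation (SDE) can be checked by ranking the
score of a held-out path among simulated scores. \citet{Zheng2026} justifies
this check with a validity theorem, a corollary for unequal score distributions,
and a bound on the gap between those distributions in a fitted linear model.
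We prove all three at full strength from first principles. The theorem follows
from one polynomial integral, with no use of exchangeability, sorting or beta
functions. This shortens the classical integral proof, but we do not claim that
it is strictly simpler than the usual symmetry proof, which takes only a few
lines. The clearer simplification is in the linear-model bound. There, the
inequality \(0\le\tanh u\le u\) for \(u\ge0\) replaces the Poisson mixture
representation of the noncentral chi-square law and gives a smaller constant.
\end{abstract}

\section{Introduction}

When a held-out path is compared with simulations from a fitted SDE, two
questions about calibration arise. The first is how often the test rejects if
held-out and simulated scores have the same distribution. The second is how far
fitting error can move this probability. The main and only theorem of
\citet{Zheng2026} answers the first question. Corollary~1 and Proposition~2 of
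that paper together answer the second for a linear model.

For the theorem, we compute the generating function of the number of simulated
scores that reach the held-out score (Section~\ref{sec:ranks}). All of its
coefficients turn out to be equal. For the linear model, we show that shifting
a standard Gaussian vector increases its norm, in distribution, by no more than
an explicit rescaling does (Section~\ref{sec:linear}). The effect of centring
error can then be read from the central chi-square density.
Section~\ref{sec:discussion} says what each argument saves and where the saving
is limited.

The validity theorem is classical and has two standard proofs. The simplest one
known to us uses symmetry: ties have probability zero, so the ranks form a
permutation, and exchangeability gives every rank the same law
\citep{Dufour2006,HemerikGoeman2018}. This is the proof in \citet{Zheng2026}.
The other conditions on the held-out score and evaluates a beta integral for
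each binomial probability \citep{Hope1968,TaltsEtAl2018}. That calculation goes
back to \citet{Bayes1763}. We use the same conditioning, and evaluating all the
integrals at once by a generating function is a familiar device. Our proof of
the corollary is Zheng's threshold argument, written as an identity.
\citet{PaulKuchibhotla2026} give more general bounds of this kind.

Comparisons of Gaussian norms with general covariances are given, up to an
absolute constant, by \citet{GoetzeEtAl2019}. Zheng obtains an explicit constant
from a Poisson mixture, a tool also used by \citet{Wang2026}. We keep Zheng's
separation of centring error from variance error, and Zheng's treatment of the
latter. Our replacement for the mixture is Lemma~\ref{lem:shift}. One of its two
stochastic inequalities is a case of the theorem of \citet{Anderson1955}. The
other can be deduced from the relative log-concavity criterion in
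\citet[Theorem~1]{Yu2009}, and the resulting constant can also be extracted from
the classical series for the noncentral law
\citep[Chapter~29]{JohnsonEtAl1995}. Our contribution is to obtain both
inequalities from one derivative and to apply them to the fitted score. The
Supplementary Material contains complete proofs, which use none of these
cited results.

\section{Simulated scores and rank calibration}
\label{sec:ranks}

We set up the test, then treat equal and unequal score distributions in turn.

\subsection{The scores and the conditioning information}

The analysis information \(\mathcal A\) consists of everything decided before
evaluation. It determines a reference path law \(Q\) and a measurable real score
\(S\). Given \(\mathcal A\), the paths \(Y^{held},Y^{(1)},\ldots,Y^{(M)}\) are
independent, and each \(Y^{(m)}\) has law \(Q\). Write \(S_0=S(Y^{held})\) and
\(S_m=S(Y^{(m)})\). Let \(F\) and \(F_0\) be the conditional cumulative
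distribution functions (CDFs) of the held-out and reference scores,
respectively. For a level \(\alpha\in[0,1]\), put
\[
N=\#\{1\le m\le M:S_m\ge S_0\},\qquad
p_M=\frac{1+N}{M+1},\qquad
k_\alpha=\lfloor\alpha(M+1)\rfloor .
\]
The test rejects when \(p_M\le\alpha\), that is, when \(N<k_\alpha\).

\subsection{Equal score distributions}

\begin{theorem}[Exact level; Theorem~1 of \citealp{Zheng2026}]
\label{thm:rank}
If \(F_0\) is continuous and \(F=F_0\), then
\[
\Prob(p_M\le\alpha\mid\mathcal A)=\frac{k_\alpha}{M+1}.
\]
\end{theorem}

The percentile \(u\) of the held-out score is uniform. Given \(u\), each
reference score contributes a factor \(u+(1-u)z\) to the generating function of
\(N\). Integrating the product over \(u\) completes the proof
(Supplementary Section~\ref{app:rank}).

\subsection{Unequal score distributions}

The \emph{score gap} is \(\Delta_{\mathcal A}=\sup_t|F(t)-F_0(t)|\).

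\begin{corollary}[Error in the level; Corollary~1 of \citealp{Zheng2026}]
\label{cor:gap}
If \(F_0\) is continuous, then for any \(F\),
\[
\left|\Prob(p_M\le\alpha\mid\mathcal A)-\frac{k_\alpha}{M+1}\right|
\le\Delta_{\mathcal A}.
\]
If \(M\) is fixed and the assumptions hold for almost every value of
\(\mathcal A\), then \(\Prob(p_M\le\alpha)\) is within
\(\E\Delta_{\mathcal A}\) of \(k_\alpha/(M+1)\).
\end{corollary}

The conditional error is an average of \(F_0-F\) over the random critical value
of the test. To use the corollary after fitting, we need a bound on the gap.

\section{How fitting error changes an energy score}
\label{sec:linear}

We first compare a shifted Gaussian vector with a rescaled one. We then apply
the comparison to whitened residuals.

\subsection{A shift is bounded by a rescaling}

Write \(A\st B\) if \(\Prob(A\le t)\ge\Prob(B\le t)\) for every \(t\). Let
\(G_K\) and \(f_K\) be the CDF and density of \(\chi^2_K\), and let
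\(m_K=\sup_x f_K(x)\), which is finite for \(K\ge2\).

\begin{lemma}[Shifted Gaussian norms]
\label{lem:shift}
For \(\zeta\sim N(0,I_K)\) and a fixed \(\mu\in\R^K\),
\begin{equation}
\|\zeta\|^2\st\|\zeta+\mu\|^2\st e^{\|\mu\|^2/K}\|\zeta\|^2 .
\label{eq:order}
\end{equation}
Consequently, for every \(t\in\R\),
\begin{equation}
0\le G_K(t)-\Prob(\|\zeta+\mu\|^2\le t)\le m_{K+2}\|\mu\|^2 .
\label{eq:shift-gap}
\end{equation}
\end{lemma}

The scale factor is chosen so that the shifted and rescaled vectors have the
same density at the origin. A rotation spreads the shift equally over the
coordinates and reduces \eqref{eq:order} to one dimension. There, the two
inequalities come from \(\tanh u\ge0\) and \(\tanh u\le u\)
(Supplementary Section~\ref{app:shift}).

\subsection{The gap in the fitted linear model}

Take independent Brownian motions, known \(\sigma_1>0\) and \(\sigma_2\ge0\),
and the model
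\[
\dd X_1=\sigma_1\dd W_1,\qquad
\dd X_2=\kappa X_1\dd t+\sigma_2\dd W_2 .
\]
Paths start at \(X_0=0\) and are recorded as \(X_0,\ldots,X_K\), with
\(K\ge2\). Each observation interval has length \(H>0\) and consists of
\(L\ge2\) Euler substeps. The held-out path uses \(\kappa_0\). The reference
paths use an estimate \(\widehat\kappa\), obtained from independent data and
included in \(\mathcal A\). Set
\[
a_L=\frac{L-1}{2L},\qquad
v_\kappa=H\sigma_2^2+\kappa^2\sigma_1^2H^3\,\frac{L^2-1}{12L^2},\qquad
v_0=v_{\kappa_0},\qquad \widehat v=v_{\widehat\kappa}.
\]
Every path receives the whitened energy score
\[
S=\frac1{2K}\sum_{k=0}^{K-1}r_k^\top\widehat\Sigma^{-1}r_k,\qquad
r_k=X_{k+1}-X_k-(0,\widehat\kappa HX_{1,k})^\top,
\]
where \(\widehat\Sigma\) is the covariance of \(r_k\) under the fitted law.

\begin{proposition}[Gap for the whitened energy]
\label{prop:linear}
Suppose \(v_0>0\) and \(\widehat v>0\), and put
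\[
\delta=\frac{(\widehat\kappa-\kappa_0)^2\sigma_1^2H^3}{v_0}
\left(\frac{K-1}{2}+a_L^2\right).
\]
Then
\begin{equation}
\Delta_{\mathcal A}\le
\min\left\{1,\;Km_K\left|\frac{v_0}{\widehat v}-1\right|
+Km_{K+2}\,\delta\right\}.
\label{eq:linear-gap}
\end{equation}
\end{proposition}

Proposition~2 of \citet{Zheng2026} is \eqref{eq:linear-gap} with \(m_K\) in
place of \(m_{K+2}\). It follows from our bound, because
\(f_{K+2}=f_K*f_2\) gives \(m_{K+2}\le m_K\). At \(K=2\), the constant falls
from \(m_2=1/2\) to \(m_4=1/(2e)\). The gain is small for large \(K\).
Supplementary Section~\ref{app:linear} gives the proof. It also shows that the
reference score has a continuous law, so Corollary~\ref{cor:gap} turns
\eqref{eq:linear-gap} into a bound on the error in the level.

\section{Discussion}
\label{sec:discussion}

Our proof of Theorem~\ref{thm:rank} needs the uniformity of one percentile and
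the integral of one polynomial. Compared with the classical integral proof, it
drops the binomial probabilities and the beta integrals. Compared with the
symmetry proof, it never considers ties or order among the reference scores.
The symmetry proof is about as short, however, and also covers exchangeable
scores that are dependent. For the theorem alone, we therefore fall short of a
proof that is clearly simpler than the simplest known one.

The saving is more definite for the fitted model, whose bound has the longest of
the three original proofs. That proof expands a noncentral moment generating
function, introduces a Poisson number of additional degrees of freedom, and
bounds their effect by a smoothing argument. Lemma~\ref{lem:shift} replaces this
construction with the sign of one derivative. The only distributions whose
formulas are needed are the standard normal and the central chi-square.

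\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

All probabilities and expectations below are conditional on \(\mathcal A\).

\section{Proofs for the rank test}
\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The percentile \(U=F_0(S_0)\) is uniform on \([0,1]\). Indeed, for \(0<u<1\),
continuity makes \(\{s:F_0(s)\le u\}\) a half-line \((-\infty,t]\) with
\(F_0(t)=u\). Given \(S_0\), the \(M\) events \(\{S_m\ge S_0\}\) are
independent, each with probability \(1-U\). Hence, for \(0<z<1\),
\[
\E z^N=\int_0^1\{u+(1-u)z\}^M\dd u
=\frac{1-z^{M+1}}{(M+1)(1-z)}
=\frac{1+z+\cdots+z^M}{M+1}.
\]
Adding the first \(k_\alpha\) coefficients gives
\(\Prob(N<k_\alpha)=k_\alpha/(M+1)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The error is zero if \(k_\alpha\) is \(0\) or \(M+1\). Otherwise let \(C\) be
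the \(k_\alpha\)th largest reference score. The test rejects exactly when
\(S_0>C\), which has probability \(1-\E F(C)\). The law of \(C\) does not
involve \(F\), so Theorem~\ref{thm:rank} gives
\(1-\E F_0(C)=k_\alpha/(M+1)\). Therefore
\[
\Prob(p_M\le\alpha)-\frac{k_\alpha}{M+1}=\E\{F_0(C)-F(C)\},
\]
and the right side is at most \(\Delta_{\mathcal A}\) in absolute value.
Integrating over \(\mathcal A\) gives the second claim.
\end{proof}

\section{Proofs for the energy score}

\subsection{Shifts and rescalings}
\label{app:shift}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let \(Z\) be standard normal with density \(\varphi\). For \(a\ge0\) and a
differentiable function \(y=y(a)\ge0\),
\begin{align*}
\frac{\mathrm d}{\mathrm da}\Prob(|Z+a|\le y)
&=(y'-1)\varphi(y-a)+(y'+1)\varphi(y+a)\\
&=\{\varphi(y-a)+\varphi(y+a)\}\,\{y'-\tanh(ay)\},
\end{align*}
since \(\varphi(y-a)/\varphi(y+a)=e^{2ay}\). Fix \(x\ge0\). The derivative is
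nonpositive for \(y=x\). It is nonnegative for \(y=xe^{a^2/2}\), because then
\(y'=ay\). Comparison with \(a=0\) gives
\[
Z^2\st(Z+a)^2\st e^{a^2}Z^2 .
\]
By rotation invariance we may take \(\mu=(a,\ldots,a)\), with
\(a^2=\|\mu\|^2/K\). Sums of independent variables preserve \(\st\), as one sees
by replacing one summand at a time and conditioning on the others. Adding \(K\)
copies of the last display proves \eqref{eq:order}.

Both probabilities in \eqref{eq:shift-gap} vanish for \(t\le0\). For \(t>0\),
\eqref{eq:order} and the identity \(xf_K(x)=Kf_{K+2}(x)\) place their difference
between zero and
\[
G_K(t)-G_K(e^{-a^2}t)
=\int_{e^{-a^2}t}^{t}Kf_{K+2}(x)\,\frac{\mathrm dx}{x}
\le Km_{K+2}a^2=m_{K+2}\|\mu\|^2. \qedhere
\]
\end{proof}

\subsection{The fitted linear model}
\label{app:linear}

\paragraph{Form of the score.}
For completeness, we derive the regression form of the increments used by
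\citet{Zheng2026}. Put \(h=H/L\) and \(\Delta X_k=X_{k+1}-X_k\). Let
\(\varepsilon_\ell,\varepsilon'_\ell\), for \(0\le\ell<L\), be the independent
standard normal inputs in interval \(k\). Summing the substeps gives
\(\Delta X_{1,k}=\sigma_1\sqrt h\sum_\ell\varepsilon_\ell\) and
\begin{align*}
\Delta X_{2,k}
&=\kappa HX_{1,k}
+\kappa\sigma_1h^{3/2}\sum_\ell(L-1-\ell)\varepsilon_\ell
+\sigma_2\sqrt h\sum_\ell\varepsilon'_\ell\\
&=\kappa D_k+\Bigl[\kappa\sigma_1h^{3/2}
\sum_\ell\bigl(\tfrac{L-1}2-\ell\bigr)\varepsilon_\ell
+\sigma_2\sqrt h\sum_\ell\varepsilon'_\ell\Bigr],
\end{align*}
where \(D_k=H(X_{1,k}+a_L\Delta X_{1,k})\). The weights \((L-1)/2-\ell\) sum to
zero, and their squares sum to \(L(L^2-1)/12\). The bracket is therefore
\(N(0,v_\kappa)\) and independent of \(\Delta X_{1,k}\). Different intervals use
independent inputs, so for \(v_\kappa>0\),
\begin{equation}
\Delta X_{2,k}=\kappa D_k+\sqrt{v_\kappa}\,\zeta_k,
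\label{eq:regression}
\end{equation}
with \(\zeta\sim N(0,I_K)\) independent of \((X_{1,0},\ldots,X_{1,K})\).

The pair \((\Delta X_{1,k},\Delta X_{2,k}-\widehat\kappa D_k)\) is an invertible
linear function of \(r_k\). Under the fitted law its covariance is
\(\operatorname{diag}(\sigma_1^2H,\widehat v)\). Thus, on every path,
\begin{equation}
2KS=\sum_k\frac{(\Delta X_{1,k})^2}{\sigma_1^2H}
+\sum_k\frac{(\Delta X_{2,k}-\widehat\kappa D_k)^2}{\widehat v}.
\label{eq:score}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let \(V_1\) be the first sum in \eqref{eq:score} and let \(V_2=\|\zeta\|^2\).
These are independent \(\chi^2_K\) variables. By \eqref{eq:regression}, \(2KS\)
equals \(V_1+V_2\) on a reference path. On the held-out path it equals
\[
V_1+\omega\|\zeta+\mu\|^2,\qquad
\omega=\frac{v_0}{\widehat v},\qquad
\mu_k=\frac{(\kappa_0-\widehat\kappa)D_k}{\sqrt{v_0}} .
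\]
The first coordinate is a centred random walk with step variance
\(\sigma_1^2H\). Hence \(\E D_k^2=\sigma_1^2H^3(k+a_L^2)\), and summing over
\(0\le k<K\) gives \(\E\|\mu\|^2=K\delta\).

Condition on \((X_{1,0},\ldots,X_{1,K})\), which fixes \(V_1\) and \(\mu\).
Apply \eqref{eq:shift-gap} at \((t-V_1)/\omega\) and average to obtain
\[
\bigl|\Prob(V_1+\omega\|\zeta+\mu\|^2\le t)-\Prob(V_1+\omega V_2\le t)\bigr|
\le Km_{K+2}\,\delta .
\]
Next condition on \(V_2\). Since \(G_K\) is \(m_K\)-Lipschitz and \(\E V_2=K\),
\begin{align*}
\bigl|\Prob(V_1+\omega V_2\le t)-\Prob(V_1+V_2\le t)\bigr|
&\le\E\bigl|G_K(t-\omega V_2)-G_K(t-V_2)\bigr|\\
&\le Km_K|\omega-1| .
\end{align*}
Add the two bounds and take the supremum over \(t\). Multiplying both scores by
\(2K\) does not change their gap, and the gap is at most one. This proves
\eqref{eq:linear-gap}.
\end{proof}

\end{document}
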